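\documentclass{amsart}

\usepackage{mathtools,amsmath,amsthm,amssymb,enumitem,float}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hyp}{\mathbb{H}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Pyr}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\Nm}{\mathrm{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Sep}{Sep}
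\DeclareMathOperator{\ObsDiam}{ObsDiam}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\covol}{covol}
\DeclareMathOperator{\Ht}{Ht}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Spin}{Spin}
\DeclareMathOperator{\arsinh}{arsinh}

\title[Closed arithmetic hyperbolic manifolds]{Closed Arithmetic Hyperbolic Manifolds of Congruence Type: Gaussian Concentration, Poisson Hypersurfaces, and a Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{metric measure space, pyramid, arithmetic hyperbolic manifold, concentration of measure, Poisson process}
\subjclass[2020]{Primary 53C23; Secondary 22E40, 11E12, 58J50, 60G55}

\begin{document}

\begin{abstract}
Let $M$ be a closed congruence hyperbolic manifold of dimension $n\ge3$, not of triality type. From the Bergeron--Clozel description of its spectrum we deduce that two subsets of normalized volumes $a,b$ at distance $d$ satisfy $ab\le\cosh(d/2)^{-2(n-2)}$. In high dimension this is the Gaussian concentration of the unit sphere, and it holds whatever the volume of $M$. For congruence manifolds defined by quadratic forms, with arbitrarily varying field, form and level, we show that the Gaussian constant is optimal and that there is a phase transition at the scale $\sqrt n$. Every limit pyramid of these manifolds at that scale contains the Gaussian pyramid and lies in no multiple of it. The source of both facts is a Poisson limit law for the distances from a random point to suitable totally geodesic hypersurfaces.
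\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

An mm-space is a complete separable metric space $X$ with a Borel probability measure $\mu_X$. A closed Riemannian manifold carries its normalized volume, and $cX$ denotes $X$ with distances multiplied by $c$. The pyramid $\Pyr(X)$ consists of the images of $X$ under measure-preserving $1$-Lipschitz maps. Gromov's pyramids form a compact metrizable space under weak convergence \cite{gromov,shioya-book}, so one can ask for the limits of any sequence of manifolds of growing dimension.

The model answer concerns spheres. Let $\gamma^k$ be the standard Gaussian measure on $\R^k$. The \emph{Gaussian pyramid} $\cG$ is the closure of $\bigcup_k\Pyr(\R^k,\gamma^k)$ in the box distance. Shioya proved that $\Pyr(\sqrt n\,\Sph^n)\to\cG$ \cite{shioya-spheres}, and multiples of $\cG$ also arise from compact classical groups \cite{cspy}. Hyperbolic space $\Hyp^n$ has infinite volume, so the corresponding question requires a choice. Yokota \cite{yokota} equips $\Hyp^n$ with radial probability measures. For his two Gaussian families the critical scale tends to zero, and the limit is the pyramid $\Pyr_{\le D}$ of all spaces of diameter at most some $D$.

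Here we keep the Riemannian volume and pass to closed quotients of $\Hyp^n$. Their Ricci curvature is $-(n-1)$ and their diameters are unbounded in each dimension. Without a further hypothesis they need not concentrate at all (Remark~\ref{rem:hypotheses}). We show that congruence quotients concentrate as strongly as the unit sphere.

Let $G$ be a special orthogonal group over a totally real number field $F$ that is $\SO(n,1)$ at one real place and compact at the others. As in \cite{bc}, we allow the groups of skew-Hermitian quaternionic forms and exclude the triality forms, which occur only for $n=7$. A \emph{congruence} hyperbolic manifold is a quotient $\Gamma\backslash\Hyp^n$ by a torsion-free congruence subgroup of $G(F)$. A \emph{standard} hyperbolic manifold is a quotient by a torsion-free arithmetic subgroup of $G(F)$, congruence or not, where $G$ is the group of a quadratic form. For even $n$, all congruence manifolds are standard.

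\begin{thm}[Concentration on congruence manifolds]\label{thm:concentration}
Let $M$ be a closed congruence hyperbolic manifold of dimension $n\ge3$. If Borel sets $A,B\subset M$ have normalized volumes $a,b>0$ and distance $d(A,B)>0$, then
\begin{equation}\label{eq:concentration}
\frac{ab}{(1-a)(1-b)}\le\left(\cosh\frac{d(A,B)}2\right)^{-2(n-2)}.
\end{equation}
\end{thm}

On the unit sphere one has $ab\le e^{-(n-1)d(A,B)^2/4}$ \cite{cms}. At distance $r/\sqrt n$, both bounds tend to $e^{-r^2/4}$. The known spectral gap $\lambda_1(M)\ge n-2$ for $n\ge4$ \cite{bc} gives only exponential decay in $r$ \cite{gm}. Specifically, the inequality of Friedman and Tillich \cite{ft} bounds the left side of \eqref{eq:concentration} by $\cosh(\sqrt{\lambda_1}\,d(A,B))^{-2}$, which yields $(\cosh r)^{-2}$ in the limit.

In the next three statements, $M_n$ has dimension $n$, and $n$ runs through any infinite set of integers. No relation between the fields, forms or lattices in different dimensions is assumed. In particular, the degrees of the fields may grow arbitrarily fast.

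\begin{thm}[Limit pyramids]\label{thm:pyramid}
Let $M_n$ be closed standard hyperbolic manifolds, and let $\cQ$ be a subsequential weak limit of $\Pyr(\sqrt n\,M_n)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $\cG\subset\cQ$.
\item There is no $c>0$ with $\cQ\subset c\,\cG$.
\item Suppose that the $M_n$ are also congruence manifolds. Then, in every $Y\in\cQ$, Borel sets of measures $a,b>0$ at distance $r>0$ satisfy
\[ ab\le(1-a)(1-b)\,e^{-r^2/4}. \]
\end{enumerate}
\end{thm}

By (i), applied to two half-lines in $(\R,\gamma^1)$, the constant $1/4$ in (iii) cannot be increased for any such sequence.

The observable diameter $\ObsDiam(X;-\kappa)$ is the supremum, over $1$-Lipschitz $f\colon X\to\R$, of the least length of an interval of $f_*\mu_X$-measure at least $1-\kappa$. A sequence is \emph{L\'evy} if its observable diameters tend to zero for every $\kappa>0$. The separation distance $\Sep(X;\kappa_0,\dots,\kappa_N)$ is the supremum of $\min_{i\ne j}d(A_i,A_j)$ over Borel sets with $\mu_X(A_i)\ge\kappa_i$. A sequence \emph{infinitely dissipates} if its separation distances diverge whenever $\kappa_i>0$ and $\sum_i\kappa_i<1$.

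\begin{cor}[Critical scale and observable diameter]\label{cor:phase}
Let $M_n$ be closed standard congruence hyperbolic manifolds. For $0<\kappa<1$, define $z_\kappa$ by $\gamma^1([-z_\kappa,z_\kappa])=1-\kappa$. As $n\to\infty$,
\begin{equation}\label{eq:obsdiam}
2z_\kappa-o(1)\le\sqrt n\,\ObsDiam(M_n;-\kappa)\le2\sqrt{2\log(2/\kappa)}+o(1),
\end{equation}
and the largest variance of a $1$-Lipschitz function on $M_n$ is $(1+o(1))/n$. The sequence $(\alpha_nM_n)$ is L\'evy if $\alpha_n/\sqrt n\to0$, and it infinitely dissipates if $\alpha_n/\sqrt n\to\infty$.
\end{cor}

The difference between the two constants in \eqref{eq:obsdiam} tends to zero as $\kappa\to0$. The last assertion is the phase transition property of Ozawa and Shioya \cite{os}. Table~\ref{tab:phases} compares it with the cases mentioned above.

\begin{table}[H]
\centering
\small
\begin{tabular}{@{}lll@{}}
\hline
Family & Critical scale & Limit at that scale\\
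\hline
Unit spheres \cite{shioya-spheres} & $n^{1/2}$ & $\cG$\\
Riemannian Gaussians on $\Hyp^n$ \cite{yokota} & $n^{-1}$ & $\Pyr_{\le2\sigma^2}$\\
Wrapped Gaussians on $\Hyp^n$ \cite{yokota} & $n^{-1/2}$ & $\Pyr_{\le2\sigma}$\\
Closed standard congruence manifolds & $n^{1/2}$ & each limit $\supsetneq\cG$\\
\hline
\end{tabular}
\caption{Critical behavior. The Gaussians have parameter $\sigma^2$.}
\label{tab:phases}
\end{table}

On a sphere, Gaussian observables come from the signed distance to one equator. On $M_n$ we obtain them by summing over many hyperplanes. The following result takes the place of the Maxwell--Boltzmann law.

\begin{thm}[Poisson law for hypersurfaces]\label{thm:poisson}
There is an absolute constant $C_0$ with the following property. Let $M_n=\Gamma_n\backslash\Hyp^n$ be closed standard hyperbolic manifolds, and let $x$ be a lift of a uniform point of $M_n$. Let $\ell_1,\dots,\ell_k\in\R$ have mutual distances greater than $2C_0$. After passing to a subsequence, there are $\Gamma_n$-invariant locally finite families $\cH_{n,1},\dots,\cH_{n,k}$ of totally geodesic hyperplanes such that the point processes
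\[ \sum_{H\in\cH_{n,j}}\delta_{\sqrt n\,d(x,H)},\qquad j=1,\dots,k, \]
converge jointly in law to independent Poisson processes on $[0,\infty)$. Their intensities are $\Lambda_je^{\tau^2/2}d\tau$, with $|\log\Lambda_j-\ell_j|\le C_0$.
\end{thm}

The closest precedent is the Poisson law for short vectors of a random Euclidean lattice in high dimension \cite{rogers,sodergren,klartag}. In that setting one averages over all lattices. Here a single manifold is given in each dimension, and only the point is random.

For Theorem~\ref{thm:concentration} we use finite propagation speed, as in \cite{cgt,ft}, together with the exact positions of the small eigenvalues. Adapting a test function to the whole spectrum is a familiar idea for graphs \cite{fgy}. The function that fits the congruence spectrum turns out to be a matrix coefficient of $\mathrm{SL}_2(\R)$ of weight $n-2$; see Section~\ref{sec:multiplier}. Section~\ref{sec:hyperplanes} reduces the Poisson law to two moment estimates. It builds on the observable used in \cite{yokota}, the signed distance from a hyperplane to a uniform point of a geodesic sphere. Section~\ref{sec:arithmetic} proves the moment estimates uniformly in the field, and Section~\ref{sec:limits} passes to pyramids.

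The spectral theorem of \cite{bc} rests on Arthur's endoscopic classification, and our concentration bounds inherit that dependence. Theorem~\ref{thm:poisson} and parts (i) and (ii) of Theorem~\ref{thm:pyramid} do not use it. We do not identify $\cQ$ completely, and we do not claim that it is independent of the subsequence.

\section{The congruence spectrum and separation of sets}\label{sec:multiplier}

Fix $n\ge3$, and put $\rho\coloneqq(n-1)/2$ and
\[ S_n\coloneqq\{\rho^2-(\rho-j)^2\mid j\in\mathbb Z,\ 0\le j<\rho\}\cup[\rho^2-\tfrac14,\infty). \]
We need the following slightly weakened form of a theorem of Bergeron and Clozel, which approximates a conjecture of Burger, Li and Sarnak \cite{bls}.

\begin{thm}[{\cite[Th\'eor\`eme~1.2]{bc}}]\label{thm:bc}
The spectrum of the nonnegative Laplacian $\Delta$ on functions on a congruence hyperbolic $n$-manifold is contained in $S_n$.
\end{thm}

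For $t>0$, put $z=z(\theta)\coloneqq\cosh t+e^{i\theta}\sinh t$. This number lies in the right half-plane, where we use principal powers. For $\nu\in\mathbb C$, define
\[
\Phi_t(\nu)\coloneqq\frac1{2\pi}\int_0^{2\pi}|z|^{2\nu-1}\Bigl(\frac z{|z|}\Bigr)^{n-2}d\theta
=\frac1{2\pi}\int_0^{2\pi}z^{\nu+\rho-1}\,\bar z^{\,\nu-\rho}\,d\theta.
\]

\begin{lem}[The multiplier]\label{lem:multiplier}
The function $\Phi_t$ has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is a finite signed measure $\beta_t$ on $[-2t,2t]$ such that $\Phi_t(\nu)=\int\cosh(\nu u)\,d\beta_t(u)$.
\item $\Phi_t(\rho)=(\cosh t)^{n-2}$.
\item $|\Phi_t(\nu)|\le1$ whenever $\rho^2-\nu^2\in S_n\setminus\{0\}$.
\end{enumerate}
\end{lem}

\begin{proof}
The variable $u=2\log|z|$ lies in $[-2t,2t]$, and $\theta\mapsto-\theta$ conjugates $z$. Hence $\Phi_t(\nu)=\int e^{\nu u}d\beta_t(u)$ for a finite real measure on this interval. Expanding both powers by the binomial series gives
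\[ \Phi_t(\nu)=(\cosh t)^{2\nu-1}\,{}_2F_1(1-\rho-\nu,\rho-\nu;1;\tanh^2t). \]
Euler's identity ${}_2F_1(a,b;1;x)=(1-x)^{1-a-b}{}_2F_1(1-a,1-b;1;x)$ shows that $\Phi_t$ is even, which proves (i). At $\nu=\rho$ the integrand is $z^{n-2}$, whose mean is $(\cosh t)^{n-2}$. This is (ii).

If $\rho^2-\nu^2\ge\rho^2-1/4$, then $s\coloneqq1/2-\operatorname{Re}\nu$ lies in $[0,1]$. The function $|z|^{-2}$ is a Poisson kernel and has mean one. By Jensen's inequality,
\[ |\Phi_t(\nu)|\le\frac1{2\pi}\int_0^{2\pi}|z|^{-2s}\,d\theta\le1. \]

By evenness, it remains to treat $\nu=j-\rho$ with $1\le j<\rho$. Put $l\coloneqq n-2j\ge2$. On holomorphic functions on the unit disk, the operator
\[ (Uf)(w)\coloneqq(\cosh t+w\sinh t)^{-l}f\Bigl(\frac{w\cosh t+\sinh t}{\cosh t+w\sinh t}\Bigr) \]
preserves the $L^2$ norm with weight $(1-|w|^2)^{l-2}$, by a change of variables. Monomials are orthogonal for this norm. The coefficient of $w^{j-1}$ in $U(w^{j-1})$ therefore has modulus at most one. For $w=e^{i\theta}$ we have $w\cosh t+\sinh t=w\bar z$, so this coefficient equals
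\[ \frac1{2\pi}\int_0^{2\pi}\bar z^{\,j-1}z^{\,j-2\rho}\,d\theta=\Phi_t(j-\rho).\qedhere \]
\end{proof}

\begin{prop}[Concentration from the spectrum]\label{prop:spectral}
Inequality \eqref{eq:concentration} holds on every closed connected Riemannian manifold, of any dimension, whose Laplace spectrum is contained in $S_n$.
\end{prop}

\begin{proof}
Take $0<2t<d(A,B)$, and put
\[ T\coloneqq\int\cos\bigl(u\sqrt{\Delta-\rho^2}\bigr)\,d\beta_t(u). \]
Solutions of $(\partial_u^2+\Delta-\rho^2)f=0$ propagate with speed at most one, so $\langle T\mathbf1_A,\mathbf1_B\rangle=0$. On the eigenspace with eigenvalue $\rho^2-\nu^2$, the operator $T$ acts by $\Phi_t(\nu)$. By Lemma~\ref{lem:multiplier}, it multiplies constants by $(\cosh t)^{n-2}$ and has norm at most one on their orthogonal complement. Consequently,
\[ ab(\cosh t)^{n-2}=-\langle T(\mathbf1_A-a),\mathbf1_B-b\rangle\le\sqrt{a(1-a)b(1-b)}. \]
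Square this inequality and let $2t$ increase to $d(A,B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concentration}]
Combine Theorem~\ref{thm:bc} with Proposition~\ref{prop:spectral}.
\end{proof}

\begin{rem}[The exponent and the congruence hypothesis]\label{rem:hypotheses}
In fixed dimension, the exponent $2(n-2)$ cannot be replaced by any number greater than $2(n-1)$. To see this, take a tower of congruence covers $M$ with $\vol M\to\infty$. Let $A$ be a ball of fixed small radius and $B$ the complement of the concentric ball of measure $1/2$. Then $a$ is a constant multiple of $1/\vol M$, while the volume growth of $\Hyp^n$ gives $(n-1)d(A,B)\ge\log\vol M-O(1)$.

Arithmeticity alone gives no concentration. A closed standard manifold has a finite cover with positive first Betti number \cite{millson}. The associated cyclic covers of degree $N$ map to $\R/N\mathbb Z$ with a Lipschitz constant independent of $N$. The image measures are invariant under integer translations, so the observable diameters of these covers tend to infinity.
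\end{rem}

\section{Hyperplanes seen from a random point}\label{sec:hyperplanes}

For a totally geodesic hyperplane $H\subset\Hyp^n$, let $u_H$ be a signed distance from $H$, and put
\[ \tau_H\coloneqq\sqrt n\sinh u_H,\qquad e_H\coloneqq\nabla u_H. \]
The choice of sign will not matter. In the hyperboloid model, $\sinh u_H(x)=\langle x,v\rangle$ for a unit spacelike vector $v$, and
\begin{equation}\label{eq:normal}
v=-\sinh u_H(x)\,x+\cosh u_H(x)\,e_H(x).
\end{equation}
For a unit tangent vector $\theta$ at $x$, the point $y=\exp_x(r\theta)=x\cosh r+\theta\sinh r$ thus satisfies
\begin{equation}\label{eq:displacement}
\tau_H(y)=\tau_H(x)\cosh r+\sqrt{n+\tau_H(x)^2}\,\langle\theta,e_H(x)\rangle\sinh r.
\end{equation}

Let $M_n=\Gamma_n\backslash\Hyp^n$ be any closed hyperbolic manifolds, with $\Gamma_n$-invariant locally finite families of hyperplanes $\cH_{n,1},\dots,\cH_{n,k}$. Sums over $H$ will range over the disjoint union of these families, so a hyperplane belonging to two families is counted twice. Put $\mathcal E\coloneqq\{1,\dots,k\}\times[0,\infty)$ and
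\[ \zeta_H\coloneqq(j,|\tau_H|)\quad(H\in\cH_{n,j}),\qquad \xi_x\coloneqq\sum_H\delta_{\zeta_H(x)}. \]
We take $x$ uniform in a fundamental domain. Given $\Lambda_1,\dots,\Lambda_k>0$, let $\eta$ be the measure on $\mathcal E$ with density $\Lambda_je^{\tau^2/2}$ on the $j$th half-line.

\begin{prop}[Poisson criterion]\label{prop:criterion}
Suppose that, for every nonnegative $h\in C_c(\mathcal E)$,
\begin{align}
\E\sum_Hh(\zeta_H)&\longrightarrow\eta(h),\label{eq:P1}\\
\E\sum_{H\ne H'}h(\zeta_H)h(\zeta_{H'})&\longrightarrow\eta(h)^2,\label{eq:P2}\\
\E\sum_{H\ne H'}h(\zeta_H)h(\zeta_{H'})\langle e_H,e_{H'}\rangle^2&\longrightarrow0.\label{eq:P3}
\end{align}
Then $\xi_x$ converges in law, in the vague topology, to the Poisson process of intensity $\eta$.
\end{prop}

The proof uses the classical principle that large independent displacements produce Poisson processes \cite{dobrushin}. One random move of the base point displaces nearly orthogonal hyperplanes nearly independently.

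\begin{proof}
By monotonicity, the three hypotheses extend to bounded nonnegative functions of compact support that are continuous $\eta$-almost everywhere. Fix a nonnegative $h\in C_c(\mathcal E)$ and put $f\coloneqq1-e^{-h}$. It suffices to prove that $\E e^{-\xi_x(h)}\to e^{-\eta(f)}$.

Fix $R,W>0$. Let $\theta$ be a uniform unit tangent vector at $x$, and put
\[ y\coloneqq\exp_x(R\theta),\qquad\cN\coloneqq\{H\mid|\tau_H(x)|\le W\}. \]
Liouville measure is invariant under the geodesic flow and under reversal of direction. Hence $(x,y)$ and $(y,x)$ have the same law modulo $\Gamma_n$. In particular, $\xi_y$ has the law of $\xi_x$, and
\begin{equation}\label{eq:truncation}
\begin{aligned}
&\E\,\#\{H\notin\cN\mid\zeta_H(y)\in\supp h\}\\
&\qquad=\E\,\#\{H\mid\zeta_H(x)\in\supp h,\ |\tau_H(y)|>W\}\le C/W^2.
\end{aligned}
\end{equation}
Here $C$ is independent of $n$ and $W$. The inequality follows from \eqref{eq:P1} and Chebyshev's inequality, because \eqref{eq:displacement} bounds $\E[\tau_H(y)^2\mid x]$ uniformly when $\zeta_H(x)\in\supp h$.

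The cardinality of $\cN$ is tight by \eqref{eq:P1}. By \eqref{eq:P3}, the inner products $\langle e_H(x),e_{H'}(x)\rangle$ of distinct members of $\cN$ tend to zero uniformly, in probability. Write $\theta=Z/|Z|$ with $Z$ standard Gaussian, so that $|Z|/\sqrt n\to1$ in probability. It follows that the conditional law, given $x$, of
\[ \bigl(\sqrt{n+\tau_H(x)^2}\,\langle\theta,e_H(x)\rangle\bigr)_{H\in\cN} \]
has Prokhorov distance from $\gamma^{\#\cN}$ tending to zero in probability. Since $h$ is uniformly continuous, \eqref{eq:displacement} yields
\begin{equation}\label{eq:factorization}
\E\prod_{H\in\cN}e^{-h(\zeta_H(y))}=\E\prod_{H\in\cN}\bigl(1-\psi(\zeta_H(x))\bigr)+o(1),
\end{equation}
where
\[ \psi(j,\tau)\coloneqq\int_\R f(j,|\tau\cosh R+s\sinh R|)\,d\gamma^1(s). \]

We have $0\le\psi\le1$ and $\psi\le\eps_R\coloneqq C_h/\sinh R$, where $C_h$ depends only on $\supp h$. Moreover, $\eta(\psi)=\eta(f)$, because the kernel
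\[ e^{\tau^2/2}\exp\Bigl(-\frac{(\tau'-\tau\cosh R)^2}{2\sinh^2R}\Bigr)
=\exp\Bigl(-\frac{\tau^2-2\tau\tau'\cosh R+\tau'^2}{2\sinh^2R}\Bigr) \]
is symmetric. Put $\psi_W\coloneqq\psi\mathbf1_{\{\tau\le W\}}$. The product on the right of \eqref{eq:factorization} differs from $e^{-\xi_x(\psi_W)}$ by at most $\xi_x(\psi_W^2)\le\eps_R\,\xi_x(\psi_W)$. By \eqref{eq:P1} and \eqref{eq:P2},
\[ \E\bigl(\xi_x(\psi_W)-\eta(\psi_W)\bigr)^2\longrightarrow\eta(\psi_W^2)\le\eps_R\,\eta(f). \]
Together with \eqref{eq:truncation}, these estimates give
\[ \limsup_{n\to\infty}\bigl|\E e^{-\xi_x(h)}-e^{-\eta(\psi_W)}\bigr|\le C/W^2+\eps_R\,\eta(f)+\sqrt{\eps_R\,\eta(f)}. \]
Let $W\to\infty$, so that $\eta(\psi_W)\to\eta(f)$, and then let $R\to\infty$.
\end{proof}

\section{Arithmetic hyperplanes and their correlations}\label{sec:arithmetic}

Let $\Gamma\backslash\Hyp^n$ be a closed standard manifold, defined by a quadratic space $(V,q)$ of dimension $n+1$ over $F$. Throughout this section $n$ is large. No constant or threshold for $n$ depends on $F$, $q$ or $\Gamma$.

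Let $g$ be the degree of $F$, let $\cO$ be its ring of integers, $\fd$ its different, and $\Nm$ the norm. A subscript $\sigma$ denotes the image at a real place, and $\sigma_1$ is the place of signature $(n,1)$. After scaling $q$, we may assume that it is positive definite at the other real places. We have $g\ge2$, since an indefinite rational form in at least five variables is isotropic and gives a noncompact quotient. Put $b_q(v,v')\coloneqq q(v+v')-q(v)-q(v')$.

We first choose a lattice with large rank at every prime. The argument is an elementary version of the Bruhat--Tits description of compact subgroups by vertex lattices.

\begin{lem}[An invariant lattice of large rank]\label{lem:lattice}
There are a $\Gamma$-stable $\cO$-lattice $L\subset V$ and a fractional ideal $\fa\supset q(L)$ with the following property. For every prime $\fp$, the bilinear form on $L/\fp L$ with values in $\fa/\fp\fa$ induced by $b_q$ has rank at least $(n-1)/2$.
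\end{lem}

\begin{proof}
Start from any $\Gamma$-stable lattice. At all but finitely many primes it is integral and unimodular, and there we keep it and take $\fa_\fp=\cO_\fp$. At a remaining prime, let $\pi$ be a uniformizer. Choose $P\subset V_\fp$ maximal among the $\Gamma$-stable lattices on which $q$ is integral. This is possible because integral overlattices of a lattice lie in its dual. Let $r$ be the rank of $b_q$ on $P/\pi P$, and put
\[ P_1\coloneqq\{v\in\pi^{-1}P\mid b_q(v,P)\subset\cO_\fp\}. \]
Then $\dim P_1/P=n+1-r$ and $\pi b_q(P_1,P_1)\subset\cO_\fp$. Hence $\pi^2q$ induces an additive map from $P_1$ to the residue field. Its kernel $P'$ is a $\Gamma$-stable lattice containing $P$, and $\dim P'/P\ge n-r$.

The form $\pi q$ induces a quadratic form on $P'/P$. On the radical of its polar form, this quadratic form is an additive map to the residue field. The kernel of that map lifts to a $\Gamma$-stable lattice on which $q$ is integral, so it vanishes by maximality. The radical thus has dimension at most one, and $\pi b_q$ has rank at least $n-1-r$ on $P'/\pi P'$. One of the pairs $(P,\cO_\fp)$ and $(P',\pi^{-1}\cO_\fp)$ can therefore serve as $(L_\fp,\fa_\fp)$. These local choices determine $L$ and $\fa$.
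\end{proof}

Fix such a pair $(L,\fa)$. The \emph{level} $e(\chi)$ of a character $\chi$ of $\fa_\fp$ or of $\fa_\fp^{\oplus3}$ is the least $e\ge0$ such that $\chi$ is trivial on $\fp^e$ times the group. For functions on these groups, with Haar probability measure, put
\[ \|f\|_*\coloneqq\sum_\chi(\Nm\fp)^{e(\chi)n/8}|\hat f(\chi)|. \]
This norm is submultiplicative and dominates the supremum norm. Define
\[ Q_1(v)\coloneqq q(v),\qquad Q_2(v,v')\coloneqq\bigl(q(v),q(v'),b_q(v,v')\bigr). \]

\begin{lem}[Local densities]\label{lem:local}
For $i=1,2$, the image under $Q_i$ of Haar probability measure on $L_\fp^i$ has a continuous density $\alpha_\fp$, and $\|\alpha_\fp-1\|_*\le(\Nm\fp)^{-n/10}$.
\end{lem}

\begin{proof}
Scale $q$ so that $\fa_\fp=\cO_\fp$. Let $\chi_0$ be a character of $F_\fp$ that is trivial on $\cO_\fp$ and not on $\pi^{-1}\cO_\fp$. A Fourier coefficient of level $e\ge1$ is the mean over $L_\fp^i$ of $\chi_0(\pi^{-e}\tilde q)$. Here $\tilde q$ is a quadratic form with polar form $S\otimes b_q$, and $S$ is an integral symmetric $i\times i$ matrix that is nonzero modulo $\fp$.

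By the usual differencing of Gauss sums, the squared modulus of this mean is at most the measure of
\[ \{\mathbf v\in L_\fp^i\mid(S\otimes b_q)(\mathbf v,L_\fp^i)\subset\pi^e\cO_\fp\}. \]
The form $S\otimes b_q$ has rank at least $(n-1)/2$ modulo $\fp$, so this measure is at most $(\Nm\fp)^{-e(n-1)/2}$. There are at most $(\Nm\fp)^{3e}$ characters of level $e$. Hence the Fourier series converges absolutely, and
\[ \|\alpha_\fp-1\|_*\le\sum_{e\ge1}(\Nm\fp)^{e(3+n/8-(n-1)/4)}\le(\Nm\fp)^{-n/10}.\qedhere \]
\end{proof}

At most $g$ primes lie over each rational prime, so
\begin{equation}\label{eq:euler}
\sum_\fp\sup|\log\alpha_\fp|\le g.
\end{equation}

Give $V_\infty\coloneqq\prod_\sigma V_\sigma$ the Lebesgue measure of coordinates in which $q$ is diagonal with entries $\pm1$. We regard $L$ and $\fa$ as lattices in $V_\infty$ and $\R^g$. Let $G_\infty\coloneqq\prod_\sigma\Spin(V_\sigma)$, and let $\Gamma_L$ be the stabilizer of $L$ in $\Spin(V)(F)$.

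We use Siegel's mean value formula in the following form. Let $i\in\{1,2\}$, and let $T$, in $\fa$ or $\fa^{\oplus3}$ respectively, correspond to a nonsingular Gram matrix. For $\varphi\in C_c(V_\infty^i)$, let $D_\varphi$ be the Lebesgue density of $(Q_i)_*(\varphi\,d\mathbf v)$, which is continuous near $T$. Then
\begin{equation}\label{eq:siegel}
\int_{\Gamma_L\backslash G_\infty}\sum_{\substack{\mathbf v\in L^i\\Q_i(\mathbf v)=T}}\varphi(\omega^{-1}\mathbf v)\,d\omega
=\frac{\covol(\fa)^{i(i+1)/2}}{\covol(L)^i}\,D_\varphi(T)\prod_\fp\alpha_\fp(T),
\end{equation}
where $d\omega$ is the invariant probability measure. This is the adelic mean value theorem \cite{weil,ono} for the homogeneous variety $Q_i=T$. It applies because $\Spin(V)$ and the stabilizers, which are again spin groups, are simply connected and have Tamagawa number one. Strong approximation for $\Spin(V)$ reduces the adelic integral to the single quotient in \eqref{eq:siegel}.

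For totally positive $m\in\fa$, let $\cH_m$ be the family of hyperplanes $v_{\sigma_1}^\perp\cap\Hyp^n$ with $v\in L$ and $q(v)=m$. It is locally finite, and each member comes from exactly two vectors $\pm v$. It is invariant under $\SO(L)$, in which $\Gamma$ and the image of $\Gamma_L$ have finite index. Formula \eqref{eq:siegel} therefore computes expectations over $\Gamma\backslash\Hyp^n$.

At a definite place, write $v_\sigma=\sqrt{m_\sigma}\,\theta_\sigma$ with $\theta_\sigma\in\Sph^n$. At $\sigma_1$, describe $v_{\sigma_1}/\sqrt{m_{\sigma_1}}$ by the coordinates $\tau=\sqrt n\sinh u$ and $e\in\Sph^{n-1}$ of \eqref{eq:normal}. The Lebesgue measures become
\begin{equation}\label{eq:polar}
\tfrac12m_\sigma^{(n-1)/2}\,dm_\sigma\,d\theta_\sigma
\quad\text{and}\quad
\tfrac1{2\sqrt n}\,m_{\sigma_1}^{(n-1)/2}w_n(\tau)\,dm_{\sigma_1}\,d\tau\,de,
\end{equation}
where $w_n(\tau)\coloneqq(1+\tau^2/n)^{(n-2)/2}$. Note that $w_n(\tau)\to e^{\tau^2/2}$ locally uniformly. For $h\in C_c([0,\infty))$, the case $i=1$ of \eqref{eq:siegel} gives
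\begin{equation}\label{eq:first}
\E\sum_{H\in\cH_m}h(|\tau_H|)=\Lambda(m)\int_0^\infty h\,w_n\,d\tau,
\end{equation}
where
\[
\Lambda(m)\coloneqq\prod_\sigma\Bigl(\frac{m_\sigma}{s_0}\Bigr)^{(n-1)/2}\prod_\fp\alpha_\fp(m),
\qquad
s_0^{-g(n-1)/2}\coloneqq\frac{\covol(\fa)\,|\Sph^{n-1}|\,|\Sph^n|^{g-1}}{2^g\sqrt n\,\covol(L)}.
\]

Put $\delta\coloneqq\Nm(\fa\fd)^{1/g}$. We claim that, for an absolute constant $c>0$,
\begin{equation}\label{eq:scale}
s_0\ge c\,n\delta.
\end{equation}
The dual of $L$ for $\operatorname{Tr}\circ\,b_q$ has covolume $2^{-g(n+1)}/\covol(L)$. It contains $(\fa\fd)^{-1}L$, whose covolume is $\delta^{-g(n+1)}\covol(L)$. Thus $\covol(L)\ge(\delta/2)^{g(n+1)/2}$. We also have $\covol(\fa)=\Nm\fa\,(\Nm\fd)^{1/2}\le\delta^g$, and both sphere volumes are at most $(C/n)^{(n-1)/2}$. Substitution proves \eqref{eq:scale}.

The next lemma replaces sums over $\fa$ by integrals, uniformly in the field. Height sums of a similar kind are used for random number field lattices in \cite{gsv}. On $\R$ we write $\hat f(y)=\int f(x)e^{-2\pi ixy}dx$.

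\begin{lem}[Uniform summation]\label{lem:summation}
Fix $c_0>0$, and let $\delta_\sigma>0$ satisfy $\prod_\sigma\delta_\sigma=\delta^g$. Let $f_\sigma$ be continuous exponentially decaying functions on $\R$, and let $f_\fp$ be continuous functions on $\fa_\fp$. Suppose that all of them have $L^1$ norm at most one, and that
\[
|\hat f_\sigma(y)|\le(1+c_0\delta_\sigma^2y^2)^{-c_0n}\ \text{ for }2\delta_\sigma|y|\ge1,
\qquad
\|f_\fp-1\|_*\le2(\Nm\fp)^{-n/10}.
\]
Then there are $c_1>0$ and $n_0$, depending only on $c_0$, such that for $n\ge n_0$,
\[
\Bigl|\covol(\fa)\sum_{\beta\in\fa}\prod_\sigma f_\sigma(\beta_\sigma)\prod_\fp f_\fp(\beta)-\prod_\sigma\int f_\sigma\,\prod_\fp\int f_\fp\Bigr|\le e^{-c_1ng}.
\]
\end{lem}

\begin{proof}
The product of the $f_\sigma$ and $f_\fp$ has a continuous periodization on the compact group $(\R^g\times\prod_\fp\fa_\fp)/\fa\simeq\mathbb A_F/F$. The characters of this group are indexed by $y\in F$. For $y\ne0$, the real frequencies are the $y_\sigma$, and the levels are the exponents of the denominator $\fc(y)$ of the ideal $y\fa\fd$. Put
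\[ \Ht(y)\coloneqq\Nm\fc(y)\prod_\sigma\max\{1,2\delta_\sigma|y_\sigma|\}. \]
By hypothesis, the Fourier transform of the product at $y$ has modulus at most $\Ht(y)^{-cn}$, where $c=c(c_0)>0$. By Poisson summation, it suffices to bound $\sum_{y\ne0}\Ht(y)^{-cn}$.

For an integral ideal $\fc$, each nonzero $y\in(\fa\fd\fc)^{-1}$ satisfies $\prod_\sigma\delta_\sigma|y_\sigma|\ge1/\Nm\fc$. This has two consequences. First, $\Ht(y)\ge2^g$ for all $y\ne0$. Second, the points $(\delta_\sigma y_\sigma)_\sigma$ with $y\in(\fa\fd\fc)^{-1}$ are $(\Nm\fc)^{-1/g}$-separated in the maximum norm, so a half-open unit cube contains at most $2^g\Nm\fc$ of them. Summing over the integer unit cubes and then over $\fc$, we obtain
\[
\sum_{y\ne0}\Ht(y)^{-3}\le2^g\Bigl(2+2\sum_{l\ge1}(2l)^{-3}\Bigr)^g\sum_\fc(\Nm\fc)^{-2}\le6^g\Bigl(\frac{\pi^2}6\Bigr)^g\le10^g.
\]
Hence $\sum_{y\ne0}\Ht(y)^{-cn}\le10^g\,2^{-g(cn-3)}$, which proves the lemma.
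\end{proof}

\begin{prop}[Families of prescribed intensity]\label{prop:intensity}
There is an absolute constant $C_0$ such that, for every $\ell\in\R$ and all $n\ge n_0(\ell)$, some totally positive $m\in\fa$ satisfies $|\log\Lambda(m)-\ell|\le C_0$.
\end{prop}

\begin{proof}
For $|z|\le ng$, define $s$ by $z=\frac{g(n-1)}2\log(s/s_0)$. Then $s\ge e^{-3}s_0$, so \eqref{eq:scale} gives $2\pi s/n\ge c\delta$ with an absolute $c>0$. Let $\phi_s$ be the probability density proportional to $x^{n-1}e^{-nx/s}\mathbf1_{\{x>0\}}$. For $|t|\le1$, put
\[ f_\sigma(x)\coloneqq\phi_s(x)(x/s_0)^{it(n-1)/2},\qquad f_\fp\coloneqq\alpha_\fp^{it}, \]
where $\alpha_\fp$ is the density for $Q_1$. The binomial series and Lemma~\ref{lem:local} give $\|f_\fp-1\|_*\le2(\Nm\fp)^{-n/10}$. Euler's gamma integral gives
\[ |\hat f_\sigma(y)|\le e^{\pi|t|n/4}\bigl(1+(2\pi sy/n)^2\bigr)^{-n/2}. \]
Fix $0<t_0\le1$ with $\pi t_0\le\log(1+c^2/4)$. For $|t|\le t_0$ and $2\delta|y|\ge1$, the last bound is at most $(1+c^2\delta^2y^2)^{-n/4}$. Lemma~\ref{lem:summation}, with $\delta_\sigma=\delta$, now shows that
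\begin{equation}\label{eq:characteristic}
\covol(\fa)\sum_m\Lambda(m)^{it}\prod_\sigma\phi_s(m_\sigma)=\E e^{it(Z+z)}+O(e^{-c_1ng})
\qquad(|t|\le t_0).
\end{equation}
The sum is over totally positive $m\in\fa$, and
\[ Z\coloneqq\frac{n-1}2\sum_\sigma\log X_\sigma+\sum_\fp\log\alpha_\fp(X_\fp), \]
where all variables are independent, $X_\sigma$ has density $\phi_1$, and $X_\fp$ is uniform on $\fa_\fp$. Since $\E|\log X_\sigma|\to0$, estimate \eqref{eq:euler} gives $\E|Z|=o(ng)$.

We finish with a band-limited minorant, in the manner of Beurling and Selberg. Fix a nonzero real Schwartz function $\vartheta_0$ whose angular frequencies lie in $[-t_0/2,t_0/2]$. Choose $C_0$ so large that $\vartheta(x)\coloneqq(1-x^2/C_0^2)\vartheta_0(x)^2$ has positive integral. The angular frequencies of $\vartheta$ lie in $[-t_0,t_0]$, so \eqref{eq:characteristic} implies
\[ \covol(\fa)\sum_m\vartheta(\log\Lambda(m)-\ell)\prod_\sigma\phi_s(m_\sigma)=\E\,\vartheta(Z+z-\ell)+O(e^{-c_1ng}). \]
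The integral of the right side over $|z|\le ng$ tends to $\int\vartheta>0$. For large $n$ and some $z$, a term on the left is therefore positive. As $\vartheta\le0$ outside $[-C_0,C_0]$, the corresponding $m$ is as required.
\end{proof}

For pairs of hyperplanes we need the density $p_N(x)\propto(1-x^2)_+^{(N-3)/2}$ of the inner product of two independent uniform unit vectors in $\R^N$.

\begin{lem}[Fourier decay of the angular density]\label{lem:bessel}
For large $N$, with $\nu\coloneqq N/2-1$, we have
\[ \Bigl|\int e^{ixy}p_N(x)\,dx\Bigr|\le(1+y^2/\nu^2)^{-\nu/8}\qquad(y\in\R). \]
\end{lem}

\begin{proof}
For $y>0$, the integral equals $\nu!\,(2/y)^\nu J_\nu(y)=\prod_l(1-y^2/j_{\nu,l}^2)$. The positive zeros $j_{\nu,l}$ of the Bessel function exceed $\nu$ and satisfy $\sum_lj_{\nu,l}^{-2}=1/(4\nu+4)$. For $y\le\nu$, the product thus lies between $0$ and $e^{-y^2/(8\nu)}$. For $y\ge\nu$, Stirling's formula and $|J_\nu|\le1$ give the bound $(4\nu/(5y))^\nu$. In each range, the bound obtained is at most $(1+y^2/\nu^2)^{-\nu/8}$.
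\end{proof}

\begin{prop}[Pair correlations]\label{prop:pairs}
Consider a sequence of closed standard manifolds with $n\to\infty$, and choose $(L,\fa)$ for each of them by Lemma~\ref{lem:lattice}. Suppose that totally positive $m_{n,1},\dots,m_{n,k}\in\fa$ satisfy $\Lambda(m_{n,j})\to\Lambda_j$, where the $\Lambda_j\in(0,\infty)$ are distinct. Then the families $\cH_{n,j}\coloneqq\cH_{m_{n,j}}$ satisfy \eqref{eq:P1}--\eqref{eq:P3}.
\end{prop}

\begin{proof}
Formula \eqref{eq:first} gives \eqref{eq:P1}. Put $m\coloneqq m_{n,i}$ and $m'\coloneqq m_{n,j}$, where $i=j$ is allowed. Since $\Lambda(m)$ and $\Lambda(m')$ are bounded below, \eqref{eq:euler} and \eqref{eq:scale} show that, for large $n$,
\begin{equation}\label{eq:norms}
\min\{(\Nm m)^{1/g},(\Nm m')^{1/g}\}\ge s_0/2\ge cn\delta/2.
\end{equation}

We first dispose of hyperplanes common to the two families when $i\ne j$. They come from vectors $v,v'\in L$ with $v'=\lambda v$, where $\lambda\in F$ and $\lambda^2=m'/m$. If $\lambda$ were a unit, the two families would coincide. Then \eqref{eq:first} would give $\Lambda(m)=\Lambda(m')$, which is false for large $n$. After interchanging $m$ and $m'$ if necessary, $\lambda$ therefore has negative valuation at some prime $\fp$, and all these vectors $v$ lie in $\fp L$. The pair $(\fp L,\fp^2\fa)$ also satisfies Lemma~\ref{lem:lattice}. Passing to it multiplies $\covol(\fa)/\covol(L)$ by $(\Nm\fp)^{1-n}$. It changes only the local density at $\fp$, by a factor of at most two. By \eqref{eq:first}, the expected number of common hyperplanes with $|\tau_H|$ in a fixed bounded set is $O(2^{-n})$.

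Geometrically distinct hyperplanes come from linearly independent $v,v'$. As $q$ is definite at some place, this means exactly that $\beta\coloneqq b_q(v,v')$ satisfies $\beta^2\ne4mm'$. In the coordinates \eqref{eq:polar},
\begin{align*}
\beta_\sigma&=2\sqrt{m_\sigma m'_\sigma}\,\langle\theta_\sigma,\theta'_\sigma\rangle\qquad(\sigma\ne\sigma_1),\\
\beta_{\sigma_1}&=2\sqrt{m_{\sigma_1}m'_{\sigma_1}}\,\bigl(\langle e,e'\rangle\cosh u\cosh u'-\sinh u\sinh u'\bigr).
\end{align*}
Fix $\tau,\tau'$ and $\iota\in\{0,1\}$. Let $f_\sigma$ be the density of $\beta_\sigma$ when $\langle\theta_\sigma,\theta'_\sigma\rangle$ has density $p_{n+1}$ and $\langle e,e'\rangle$ has density $p_{n+2\iota}$. Put
\[
f_\fp(\beta)\coloneqq\frac{\alpha_\fp(m,m',\beta)}{\alpha_\fp(m)\alpha_\fp(m')},
\qquad
K_\iota(\tau,\tau')\coloneqq\covol(\fa)\sum_{\beta\in\fa}\prod_\sigma f_\sigma(\beta_\sigma)\prod_\fp f_\fp(\beta).
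\]
Terms with $\beta^2=4mm'$ vanish in this sum, because $g\ge2$ and $p_{n+1}(\pm1)=0$. We apply \eqref{eq:siegel} with $T=(m,m',\beta)$, sum over the other $\beta$, and use the identity $(1-x^2)p_n(x)=(1-1/n)p_{n+2}(x)$. For nonnegative $h_1,h_2\in C_c([0,\infty))$, this gives
\begin{equation}\label{eq:second}
\begin{aligned}
&\E\sum h_1(|\tau_H|)h_2(|\tau_{H'}|)\bigl(1-\langle e_H,e_{H'}\rangle^2\bigr)^\iota\\
&\quad=\Bigl(1-\frac1n\Bigr)^\iota\frac{\Lambda(m)\Lambda(m')}4
\iint_{\R^2}h_1(|\tau|)h_2(|\tau'|)\,w_n(\tau)w_n(\tau')\,K_\iota\,d\tau\,d\tau',
\end{aligned}
\end{equation}
where the sum is over geometrically distinct $H\in\cH_m$ and $H'\in\cH_{m'}$.

We now check the hypotheses of Lemma~\ref{lem:summation}. Each $f_\fp$ is a probability density, because $q(v)$ and $q(v')$ are independent on $L_\fp^2$. Fixing two variables does not increase $\|\cdot\|_*$, and $\alpha_\fp(m)\alpha_\fp(m')\ge1/2$. Lemma~\ref{lem:local} therefore gives $\|f_\fp-1\|_*\le2(\Nm\fp)^{-n/10}$. Choose $\delta_\sigma$ proportional to $\sqrt{m_\sigma m'_\sigma}$, with product $\delta^g$. By \eqref{eq:norms}, each $f_\sigma$ is obtained from $p_n$, $p_{n+1}$ or $p_{n+2}$ by a translation and a dilation by a factor of at least $cn\delta_\sigma$. Lemma~\ref{lem:bessel} supplies the required Fourier bound, with an absolute $c_0$.

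Thus $K_\iota\to1$ uniformly, and \eqref{eq:second} has the same limit for $\iota=0$ and $\iota=1$. Summed over $i$ and $j$, the case $\iota=0$ gives \eqref{eq:P2}. The difference of the two cases gives \eqref{eq:P3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
Choose $m_{n,j}$ by Proposition~\ref{prop:intensity} with $\ell=\ell_j$, and pass to a subsequence on which each $\Lambda(m_{n,j})$ converges. The limits are distinct because $|\ell_i-\ell_j|>2C_0$. Propositions~\ref{prop:pairs} and~\ref{prop:criterion} give the Poisson limit for the points $|\tau_H|$. Finally, $\sqrt n\,d(x,H)=\sqrt n\arsinh(|\tau_H|/\sqrt n)$, and this increasing change of variable converges locally uniformly to the identity.
\end{proof}

\section{Limit pyramids and the phase transition}\label{sec:limits}

Let $M_n$ be closed standard hyperbolic manifolds, and put $X_n\coloneqq\sqrt n\,M_n$. The constant in the Gaussian inclusion comes from the identity
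\begin{equation}\label{eq:rayleigh}
\int_0^\infty h_0'(\tau)^2e^{\tau^2/2}d\tau=\int_0^\infty h_0(\tau)^2e^{\tau^2/2}d\tau,
\qquad h_0(\tau)\coloneqq e^{-\tau^2/2}.
\end{equation}
The function $h_0$ is the limit of $(\cosh u_H)^{2-n}$, an eigenfunction on $\Hyp^n$ with eigenvalue $n-2$. The link between hypersurfaces and this eigenvalue goes back to \cite{bls}.

\begin{prop}[Gaussian observables]\label{prop:observables}
Fix $k\ge1$ and $0<\eps<1$. For all large $n$, there are a continuous map $f\colon X_n\to\R^k$ and a Borel set $\Omega\subset X_n$ of measure at least $1-\eps$ such that the law of $f$ is within Prokhorov distance $\eps$ of $\gamma^k$, and
\begin{equation}\label{eq:almost-lipschitz}
|f(x)-f(y)|\le d_{X_n}(x,y)+\eps\qquad(x,y\in\Omega).
\end{equation}
\end{prop}

\begin{proof}
It is enough to prove the assertion along a subsequence of any given subsequence. Choose $R$ with $\gamma^k(\{|\cdot|\ge R/2\})<\eps/4$, and put $\eps'\coloneqq\eps/(4R)$. By \eqref{eq:rayleigh}, cutting off and normalizing $h_0$ gives an even smooth function $h$, supported in some interval $[-W,W]$, with
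\[ \int_0^\infty h^2e^{\tau^2/2}d\tau=1,\qquad\int_0^\infty(h')^2e^{\tau^2/2}d\tau<(1+\eps')^2. \]
Take the families constructed in the proof of Theorem~\ref{thm:poisson}, and define $f=(f_1,\dots,f_k)$ and $D_1,\dots,D_k$ by
\[
f_j\coloneqq\frac1{\sqrt{\Lambda_j}}\Bigl(\sum_{H\in\cH_{n,j}}h(\tau_H)-\Lambda_j\int_0^\infty he^{\tau^2/2}d\tau\Bigr),
\qquad
D_j\coloneqq\frac1{\Lambda_j}\sum_{H\in\cH_{n,j}}h'(\tau_H)^2.
\]
These functions descend to $M_n$. They converge jointly in law to the same functionals of independent Poisson processes.

Put $\Lambda_*\coloneqq\min_j\Lambda_j$, which can be made arbitrarily large by the choice of the $\ell_j$. As $\Lambda_*\to\infty$, the central limit theorem applies to the Poisson limit of $f$, and the law of large numbers applies to that of each $D_j$. We may therefore fix the $\ell_j$ so that $\|h''\|_\infty R^2\Lambda_*^{-1/2}<\eps/2$ and so that, for large $n$, the law of $f$ is within $\eps$ of $\gamma^k$ and the event
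\begin{equation}\label{eq:good}
|f(x)|<R/2,\qquad\max_jD_j(x)<(1+\eps')^2
\end{equation}
has probability greater than $1-\eps/2$.

Let $\cN(x)$ consist of the members $H$ of the $k$ families with $|\tau_H(x)|\le W+2R$. By \eqref{eq:P1} and \eqref{eq:P3}, there are $\eps_n\to0$ such that, with probability tending to one, $\#\cN(x)\le n$ and the Gram matrix of $(e_H(x))_{H\in\cN(x)}$ has norm at most $1+\eps_n$. Let $\Omega$ be the set where these two conditions and \eqref{eq:good} hold.

Let $x,y\in\Omega$, and put $d\coloneqq d_{X_n}(x,y)$. If $d\ge R$, then \eqref{eq:almost-lipschitz} follows from \eqref{eq:good}. Otherwise choose lifts at hyperbolic distance $d/\sqrt n$. For large $n$, every hyperplane contributing to $f(x)$ or $f(y)$ belongs to $\cN(x)$. Put
\[ \mathbf t\coloneqq\bigl(\tau_H(y)-\tau_H(x)\bigr)_{H\in\cN(x)}, \]
and let $\mathbf t_j$ be the part indexed by $\cH_{n,j}$. Formula \eqref{eq:displacement} and the two conditions on $\cN(x)$ give $|\mathbf t|\le d+o(1)$, uniformly in $x$ and $y$. By Taylor's formula,
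\[ |f_j(y)-f_j(x)|\le D_j(x)^{1/2}|\mathbf t_j|+\tfrac12\|h''\|_\infty\Lambda_*^{-1/2}|\mathbf t_j|^2. \]
Since $\sum_j|\mathbf t_j|^2=|\mathbf t|^2$, we conclude that
\[ |f(y)-f(x)|\le(1+\eps')|\mathbf t|+\tfrac12\|h''\|_\infty\Lambda_*^{-1/2}|\mathbf t|^2\le d+\eps/2+o(1).\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pyramid}]
For (i), embed $\R^k$ isometrically in $\ell^\infty$, and let $f^{(i)}$ be the resulting coordinates of the map in Proposition~\ref{prop:observables}. The functions
\begin{equation}\label{eq:extension}
\tilde f^{(i)}(x)\coloneqq\inf_{y\in\Omega}\bigl(f^{(i)}(y)+d_{X_n}(x,y)\bigr)
\end{equation}
define a $1$-Lipschitz map $\tilde f\colon X_n\to\ell^\infty$ that is within $\eps$ of $f$ on $\Omega$. Let $\eps$ tend to zero slowly with $n$. The laws of $\tilde f$ then converge to $\gamma^k$ in Prokhorov distance, so the image spaces converge to $(\R^k,\gamma^k)$ in box distance \cite[Proposition~4.12]{shioya-book}. They belong to $\Pyr(X_n)$, and hence $(\R^k,\gamma^k)\in\cQ$. Pyramids are closed under measure-preserving $1$-Lipschitz images and box limits, so $\cG\subset\cQ$.

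The other two parts use the standard semicontinuity of separation; compare \cite{os} and \cite[Section~6]{yokota}. Suppose that $Y_n\to Y$ in box distance. There are closed relations in $Y\times Y_n$ whose distortions tend to zero and whose masses, under suitable couplings, tend to one \cite{nakajima}. Let $A,B\subset Y$ be compact sets of measures $a,b>0$ at distance $r$. Their images in $Y_n$ have measures at least $a-o(1)$ and $b-o(1)$, and distance at least $r-o(1)$. Taking preimages under a measure-preserving $1$-Lipschitz map preserves these three bounds.

For (iii), apply this to $Y\in\cQ$ and approximants $Y_n\in\Pyr(X_n)$. Theorem~\ref{thm:concentration} gives
\[ \frac{ab}{(1-a)(1-b)}\le\lim_{n\to\infty}\Bigl(\cosh\frac{r-o(1)}{2\sqrt n}\Bigr)^{-2(n-2)}=e^{-r^2/4}. \]
Inner regularity extends the bound to Borel sets.

For (ii), let $\Psi$ be the distribution function of $\gamma^1$. The same semicontinuity, together with the Gaussian isoperimetric inequality, shows that sets of measures $a,b>0$ at distance $r>0$ in a member of $c\,\cG$ satisfy
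\begin{equation}\label{eq:isoperimetry}
r\le c\bigl(\Psi^{-1}(1-b)-\Psi^{-1}(a)\bigr).
\end{equation}
Apply Theorem~\ref{thm:poisson} with $k=1$. The function $\sqrt n\min_Hd(x,H)$ is $1$-Lipschitz on $X_n$. Along a subsequence, its law converges to the measure $\nu_\Lambda$ on $[0,\infty)$ given by
\[ \nu_\Lambda([r,\infty))=e^{-\Lambda I(r)},\qquad I(r)\coloneqq\int_0^re^{\tau^2/2}d\tau. \]
Thus $([0,\infty),\nu_\Lambda)\in\cQ$ for arbitrarily small $\Lambda>0$. If $\cQ\subset c\,\cG$, then \eqref{eq:isoperimetry} for the sets $[0,1]$ and $[2,\infty)$ gives
\[ 1\le c\bigl(\Psi^{-1}(1-e^{-\Lambda I(2)})-\Psi^{-1}(1-e^{-\Lambda I(1)})\bigr). \]
As $\Lambda\to0$, the two arguments tend to zero with bounded ratio. Since $(\log\Psi)'(x)\to\infty$ as $x\to-\infty$, the right side tends to zero, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
We have $\ObsDiam(X_n;-\kappa)\le\Sep(X_n;\kappa/2,\kappa/2)$ by \cite[Proposition~2.26]{shioya-book}. By Theorem~\ref{thm:concentration}, this separation distance $r_n$ satisfies
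\[ \Bigl(\cosh\frac{r_n}{2\sqrt n}\Bigr)^{n-2}\le\frac2\kappa. \]
This proves the upper bound in \eqref{eq:obsdiam}, and with it the L\'evy property for $\alpha_n/\sqrt n\to0$. For $n\ge4$, Theorem~\ref{thm:bc} gives $\lambda_1(M_n)\ge n-2$. The Poincar\'e inequality then bounds the variance of a $1$-Lipschitz function on $M_n$ by $1/(n-2)$.

For $k=1$, formula \eqref{eq:extension} produces $1$-Lipschitz functions $\tilde f_n\colon X_n\to\R$ whose laws converge weakly to $\gamma^1$. Their distribution functions converge uniformly, which gives the lower bound in \eqref{eq:obsdiam}. Lower semicontinuity of the variance gives $\liminf_n\Var\tilde f_n\ge1$.

Finally, let $\kappa_0,\dots,\kappa_N>0$ have sum less than one. Choose intervals $I_0,\dots,I_N$ at positive mutual distances with $\gamma^1(I_i)>\kappa_i$. Their preimages under $\tilde f_n$ show that $\liminf_n\Sep(X_n;\kappa_0,\dots,\kappa_N)>0$. Hence $(\alpha_nM_n)$ infinitely dissipates when $\alpha_n/\sqrt n\to\infty$.
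\end{proof}

\begin{thebibliography}{99}

\bibitem{bc} N.~Bergeron and L.~Clozel, \emph{Quelques cons\'equences des travaux d'Arthur pour la topologie des vari\'et\'es hyperboliques}, Invent. Math. \textbf{192} (2013), 505--532. Numbering as in arXiv:1004.1085.

\bibitem{bls} M.~Burger, J.-S.~Li, and P.~Sarnak, \emph{Ramanujan duals and automorphic spectrum}, Bull. Amer. Math. Soc. \textbf{26} (1992), 253--257.

\bibitem{cspy} S.~L.~Cacciatori, T.~Shioya, P.~Ursino, and S.~Yokota, \emph{Gaussian pyramid limits of high-dimensional classical groups}, arXiv:2612.03419.

\bibitem{cgt} J.~Cheeger, M.~Gromov, and M.~Taylor, \emph{Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds}, J. Differential Geom. \textbf{17} (1982), 15--53.

\bibitem{cms} D.~Cordero-Erausquin, R.~J.~McCann, and M.~Schmuckenschl\"ager, \emph{A Riemannian interpolation inequality \`a la Borell, Brascamp and Lieb}, Invent. Math. \textbf{146} (2001), 219--257.

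\bibitem{dobrushin} R.~L.~Dobrushin, \emph{On the Poisson law for distributions of particles in space}, Ukrain. Mat. Zh. \textbf{8} (1956), 127--134.

\bibitem{fgy} M.~A.~Fiol, E.~Garriga, and J.~L.~A.~Yebra, \emph{On a class of polynomials and its relation with the spectra and diameters of graphs}, J. Combin. Theory Ser. B \textbf{67} (1996), 48--61.

\bibitem{ft} J.~Friedman and J.-P.~Tillich, \emph{Laplacian eigenvalues and distances between subsets of a manifold}, J. Differential Geom. \textbf{56} (2000), 285--299.

\bibitem{gsv} N.~Gargava, V.~Serban, and M.~Viazovska, \emph{Moments of the number of points in a bounded set for number field lattices}, preprint, 2023.

\bibitem{gromov} M.~Gromov, \emph{Metric Structures for Riemannian and Non-Riemannian Spaces}, Birkh\"auser, 2007.

\bibitem{gm} M.~Gromov and V.~D.~Milman, \emph{A topological application of the isoperimetric inequality}, Amer. J. Math. \textbf{105} (1983), 843--854.

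\bibitem{klartag} B.~Klartag, \emph{Poisson approximation of random lattices}, arXiv:2605.10479.

\bibitem{millson} J.~J.~Millson, \emph{On the first Betti number of a constant negatively curved manifold}, Ann. of Math. \textbf{104} (1976), 235--247.

\bibitem{nakajima} H.~Nakajima, \emph{Box distance and observable distance via optimal transport}, preprint, 2022.

\bibitem{ono} T.~Ono, \emph{A mean value theorem in adele geometry}, J. Math. Soc. Japan \textbf{20} (1968), 275--288.

\bibitem{os} R.~Ozawa and T.~Shioya, \emph{Limit formulas for metric measure invariants and phase transition property}, Math. Z. \textbf{280} (2015), 759--782.

\bibitem{rogers} C.~A.~Rogers, \emph{The number of lattice points in a set}, Proc. London Math. Soc. (3) \textbf{6} (1956), 305--320.

\bibitem{shioya-book} T.~Shioya, \emph{Metric Measure Geometry: Gromov's Theory of Convergence and Concentration of Metrics and Measures}, IRMA Lect. Math. Theor. Phys. 25, EMS, 2016.

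\bibitem{shioya-spheres} T.~Shioya, \emph{Metric measure limits of spheres and complex projective spaces}, in Measure Theory in Non-Smooth Spaces, De Gruyter, 2017, 261--287.

\bibitem{sodergren} A.~S\"odergren, \emph{On the Poisson distribution of lengths of lattice vectors in a random lattice}, Math. Z. \textbf{269} (2011), 945--954.

\bibitem{weil} A.~Weil, \emph{Sur la formule de Siegel dans la th\'eorie des groupes classiques}, Acta Math. \textbf{113} (1965), 1--87.

\bibitem{yokota} S.~Yokota, \emph{Radial hyperbolic measures: Shell geometry, pyramid limits, and Gaussian phase transitions}, arXiv:2607.27605.

\end{thebibliography}

\end{document}
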